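# A Polynomial-Time Method for Checking the Satisfiability of Bounded Discrete-Time Signal Temporal Logic with Unrollings of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requirements for cyber-physical systems are often written in Signal Temporal Logic (STL), and checking that they do not contradict each other is a satisfiability problem. In discrete time and with bounded operators, it can be solved by unrolling the requirements into a constraint system with variables for every instant. Since time bounds are written in binary, this system can be exponentially large. Existing tableaux try to avoid the cost by jumping over repetitive stretches of time.

We give a deterministic algorithm that decides the consistency of such a requirement set $\Phi$ in time $2^{O(w)}|\Phi|^{O(1)}$, where $w$ is the treewidth of the unrolling and $|\Phi|$ is the binary size. It is given neither $w$ nor a tree decomposition, does not build the unrolling, and needs no periodicity. It rests on a general theorem: a graph of treewidth $w$ described by translations of integer intervals can be decomposed, in compressed form, in time $2^{O(w)}$ times a polynomial in the length of the description.

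We also prove a converse for requirements that constrain a bounded number of delayed samples through threshold predicates. Unless $\mathrm{FPT}=\mathrm{W}[1]$, a recursively enumerable class of their timing patterns can be checked in polynomial time exactly when its treewidth is bounded, whether time bounds are written in binary or in unary.

## 1 Introduction

The requirements of a cyber-physical system come from many sources, and a contradiction among them should be found before the system is built. When they are written in Signal Temporal Logic (STL) [16], this is a satisfiability check. Melani, Bartocci and Chiari [19] studied it for discrete time and bounded operators, and identified the main obstacle: a requirement of a few lines may speak about every clock tick of a long mission. Their tableau therefore has a JUMP rule, which skips instants at which nothing new happens.

This raises a general question: *when can consistency be checked at a cost polynomial in the number of digits of the time bounds?* Repetition along the time line is one reason why it may be possible. We show that a much more general condition is enough.

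**An example.** Let $3\le a<b$ be consecutive Fibonacci numbers, and let $p$ be the predicate $x>0$.

| Requirement | Meaning |
|---|---|
| $\mathsf G_{[0,b-3]}(p\leftrightarrow \mathsf F_{[a,a]}\,p)$ | During one phase, $p$ is echoed after $a$ ticks. |
| $\mathsf G_{[0,a-3]}(p\leftrightarrow \mathsf F_{[b,b]}\,p)$ | During a shorter phase, it is also echoed after $b$ ticks. |
| $\mathsf G_{[0,0]}\,p$ and $\mathsf G_{[1,1]}\,\neg p$ | Initial conditions. |

In every satisfying signal, the values of $p$ on $[0,a+b-3]$ spell a prefix of the Fibonacci word [14, Ch. 2]. In this word no pattern occurs four times in a row [10], so there is no long stretch of short period to jump over. A tableau that visits the instants one by one also accumulates a number of pending obligations proportional to $a$.

The dependencies are nevertheless simple. Join two instants when a requirement relates them. The result is the cycle $t\mapsto t+a \bmod (a+b)$ with two vertices removed, that is, two paths. These paths are exponentially long and move back and forth in time.

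**Consistency checking.** The usual encoding of STL has variables for each subformula and each relevant instant [22]. If this *unrolling* has size $N$ and treewidth $w$, dynamic programming solves it in time $2^{O(w)}N^{O(1)}$ [6]. In the example $w$ is constant, but $N$ is exponential in the input. We replace $N$ by the binary size of the requirements. Some restriction is unavoidable, since the problem is NEXPTIME-complete already for Boolean signals [13].

**Our approach.** The unrolling is invariant under shifts of time, except at polynomially many places. Any connected part of it can therefore be slid backwards until it touches one of these places. We build compressed descriptions of the surroundings of these places at sizes $1,2,4,\dots$, using two rules. COPY describes the surroundings of an arbitrary variable by shifting a region that is already known. GROW assembles such copies to reach the next size.

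**Our contribution.**

- We decompose any graph of treewidth $w$ given by translations of integer intervals in time $2^{O(w)}s^{O(1)}$, where $s$ is the length of the binary description (Theorem 2). Constraint satisfaction and Courcelle's theorem carry over to these exponentially large graphs (Theorem 3 and Corollary 1).
- We decide the consistency of bounded discrete-time STL requirements with linear real predicates in time $2^{O(w)}|\Phi|^{O(1)}$, where $w$ is the treewidth of the unrolling defined in Sec. 3. Any sample of a satisfying signal can be computed within the same bound (Theorem 4).
- Assuming $\mathrm{FPT}\ne\mathrm W[1]$, we show that bounded treewidth is exactly the condition for polynomial time, for recursively enumerable classes of timing patterns of bounded arity with threshold predicates (Theorem 5).

**Paper organization.** Sec. 2 discusses earlier work, and Sec. 3 defines STL and its unrolling. Sec. 4 presents the decomposition method and proves its soundness, completeness and complexity. Sec. 5 applies it to STL, Sec. 6 proves the converse, and Sec. 7 concludes.

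## 2 Related Work

Raman et al. [22] unroll STL formulas for control synthesis. Li, Vardi and Rozier [13] compare several encodings of Mission-time LTL, which corresponds to the Boolean case of our logic. Melani et al. [19] introduced the tableau with jumps that motivates this paper. Zamponi et al. [24] found that its JUMP rule is unsound and incomplete, and gave a correct one. Their rule moves forward in time, and falls back to single steps when overlapping occurrences of predicates might conflict. Our method does not follow the order of time, and uses neither rule.

Bounded treewidth makes constraint satisfaction [6] and monadic second-order (MSO) logic [3] tractable on explicitly given structures. Grohe [8] proved a converse for constraint satisfaction, and Sec. 6 follows his argument. For graphs given succinctly by circuits, Gamard et al. [7] show that checking an MSO sentence is NP-hard or coNP-hard as soon as it has infinitely many models and countermodels of bounded treewidth. For graphs given by a grammar of bounded width, dynamic programming works directly on the grammar (see [17]). Our task is to *find* such a grammar.

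For graphs given by translations of intervals, Agol, Hass and Thurston [1] count components in polynomial time, and we use their algorithm as a subroutine. Erickson and Nayyeri [5] trace compressed curves on surfaces, where the graph has degree two. We know of no earlier algorithm for constraint satisfaction on such graphs at arbitrary bounded treewidth.

We borrow three further ideas. Sliding a substring until it touches one of a few special positions is due to Plandowski and Rytter [21], and underlies string attractors [11]. Keeping a decomposition narrow by making its parts well-linked is due to Korhonen [12], and Lemma 3 adapts his lemmas. Lemma 6 is the enumeration of important separators of Marx [18] and Chen, Liu and Lu [2], run on a compressed graph.

## 3 Signal Temporal Logic

A *signal* $\sigma$ assigns a real value to each of finitely many variables at each instant $t\in\mathbb N$. A *predicate* $p$ has the form $f(\vec x)=c$ or $f(\vec x)>c$, with $f$ linear and all coefficients rational. Formulas are given by
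$$\varphi ::= \top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\ \mathsf{sU}_{[a,b]}\ \varphi ,$$
where $a\le b$ are natural numbers written in binary. Predicates are evaluated at the current instant. The formula $\alpha\ \mathsf{sU}_{[a,b]}\ \beta$ holds at $t$ if, for some $u\in[t+a,t+b]$, $\beta$ holds at $u$ and $\alpha$ holds throughout $[t+a,u-1]$.

As in [19], we put $\mathsf F_I\varphi=\top\,\mathsf{sU}_I\,\varphi$, $\mathsf G_I\varphi=\neg\mathsf F_I\neg\varphi$, and
$$\alpha\ \mathsf U_{[a,b]}\ \beta=\mathsf G_{[0,a]}\alpha\ \wedge\ \alpha\ \mathsf{sU}_{[a,b]}\ (\alpha\wedge\beta).$$
An argument repeated by an abbreviation is stored as one shared *node*, so abbreviations cost linear space.

A *requirement set* is a list $\Phi=\{\mathsf G_{I_1}\psi_1,\dots,\mathsf G_{I_m}\psi_m\}$, with arbitrary formulas $\psi_i$ as *bodies*. It is *consistent* if some signal satisfies all its members at time $0$. Satisfiability of a single formula $\varphi$ is the case $\{\mathsf G_{[0,0]}\varphi\}$.

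Each node $\psi$ of a body has a *range* $R_\psi$. The range of $\psi_i$ is $I_i$. The range of any other node is the least interval containing $R_\chi$ for each Boolean parent $\chi$, and $R_\chi+[a,b]$ for each temporal parent $\chi$ with interval $[a,b]$.

**Definition 1.** The *unrolling* of $\Phi$ has a Boolean variable $z_{\psi,t}$ for each node $\psi$ and each $t\in R_\psi$. It also has a Boolean variable $x_{p,t}$ for each predicate $p$ and each $t$ in the range of an occurrence of $p$. Its constraints are as follows.

- **(U1)** $z_{\psi_i,t}$ is true for $t\in I_i$.
- **(U2)** For a Boolean node, $z_{\psi,t}$ is the corresponding function of its arguments at $t$. For an occurrence of $p$, it equals $x_{p,t}$.
- **(U3)** For $\psi=\alpha\ \mathsf{sU}_{[a,b]}\ \beta$ and $t\in R_\psi$, fresh variables $y_{t,u}$ follow the expansion law of until:
$$z_{\psi,t}=y_{t,t+a},\qquad y_{t,u}=z_{\beta,u}\vee(z_{\alpha,u}\wedge y_{t,u+1})\ \ (t+a\le u<t+b),\qquad y_{t,t+b}=z_{\beta,t+b}.$$
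- **(U4)** At each $t$, group the predicates for which $x_{p,t}$ exists by the transitive closure of sharing a signal variable. For each group, one constraint says that its truth values are realized by some real vector.

The *width* of $\Phi$ is the treewidth of the graph that joins two variables when they occur in a common constraint.

By induction on nodes, $\Phi$ is consistent if and only if its unrolling has a solution. Any signal that realizes the values $x_{p,t}$ of a solution satisfies $\Phi$.

## 4 Compressed Decomposition

We first describe the graphs (Sec. 4.1) and the operations on their compressed parts (Sec. 4.2). Sec. 4.3 combines these operations into the two rules.

### 4.1 Band Systems

A *band* $(I;a_1,\dots,a_r)$ consists of a nonempty finite integer interval $I$ and $r\geq1$ distinct integers. For each $x\in I$ it has an *edge* with vertices $x+a_1,\dots,x+a_r$. Edges of different bands are regarded as different. If $e$ is the edge with index $x$, then $e+j$ is the edge of the same band with index $x+j$, when it exists.

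A *band system* is a list of bands, and its *size* $s$ is the length of its binary encoding. Let $E$ be its set of edges and $V$ the set of their vertices. Its *graph* $G$ joins two vertices when they lie in a common edge. Then $|V|,|E|\le 2^{O(s)}$, and each vertex lies in at most $s$ edges and has at most $s^2$ neighbors.

A *band CSP* is a band system together with a domain of $d\ge2$ values and, for each band, a table of allowed tuples. A solution assigns values to $V$ so that every edge receives a tuple allowed by its band.

Until Sec. 4.6, we assume that a bound $w\ge1$ on the treewidth of $G$ is known. We set
$$\kappa=3(w+1),\qquad k=2\kappa,\qquad K=3\kappa .$$
We use two standard facts [4, Ch. 7].

- **(T1)** Every $X\subseteq V$ has a *balanced separator*: a set $S$ of at most $w+1$ vertices such that each component of $G-S$ contains at most $|X|/2$ vertices of $X$. The components can be put into two groups, each containing at most $2|X|/3$ vertices of $X$.
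- **(T2)** On an explicit graph of treewidth $O(w)$, a sum of tabulated cost functions on cliques, over a domain of size $d$, can be minimized in time $d^{O(w)}$ times a polynomial.

For $A\subseteq E$, let $V(A)$ be the set of its vertices, $\partial A=V(A)\cap V(E\setminus A)$, and $\lambda(A)=|\partial A|$. The function $\lambda$ is symmetric and submodular. A nonempty set $A$ is *connected* if it cannot be split into two nonempty sets with no common vertex.

For $P\subseteq V$, let $N(P)$ be the set of its neighbors outside $P$, let $N[P]=P\cup N(P)$, and let $E(P)$ be the set of edges meeting $P$. A *piece* is a nonempty set $P$ that induces a connected subgraph of $G$. It is a *$c$-piece* if $|N(P)|\le c$. For a piece $P$, the set $E(P)$ is connected and $\partial E(P)\subseteq N(P)$. We often use the following observation.

- **(C)** If a connected edge set meets $P$ and avoids $N(P)$, then all its vertices lie in $P$.

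Cut the integers at both ends of every interval $I+a_i$. This divides $V$ into at most $2s$ intervals, called *cells*. An *anchor* is the least element of a cell, or a neighbor of such an element. A shift $j\in\mathbb Z$ is *legal* for $X\subseteq V$ if $u$ and $u+j$ lie in the same cell for every $u\in X$.

**Lemma 1.**

(a) If $j$ is legal for $V(A)$, then $A+j\subseteq E$, and $\partial(A'+j)=\partial A'+j$ for all $A'\subseteq A$.

(b) If $P$ is a piece and $j$ is legal for $N[P]$, then $P+j$ is a piece, $N(P+j)=N(P)+j$, and $E(P+j)=E(P)+j$.

(c) For a piece $P$, the shifts legal for $N[P]$ form an interval containing $0$. If $j$ is the least of them, then $P+j$ contains an anchor.

*Proof.* If $u$ and $u+j$ share a cell, they belong to the same intervals $I+a_i$. Hence $e\mapsto e+j$ is a bijection from the edges at $u$ to the edges at $u+j$. This gives (a) and (b). The legal shifts are an intersection of finite intervals containing $0$. The least one moves some vertex of $N[P]$ to the least element of its cell, which gives (c). ∎

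In cases (a) and (b) we call the shifted set a *copy*.

**Lemma 2.** Suppose that we delete an explicit list of edges from the band system, or of vertices from $G$. Given a remaining vertex $v$ and an interval $J$, we can decide in polynomial time whether the component of $v$ meets $J$. If it does, we can find its least and greatest elements in $J$.

*Proof.* Theorem 12 of [1] counts the orbits of $m$ isometries between subintervals of $[1,N]$ in time polynomial in $m\log N$. Adjacency in $G$ is given by at most $s^2$ translations of intervals, and each deletion cuts each of them at most twice.

Add the translation $u\mapsto u+1$ inside $J$, so that $J$ lies in one orbit. The component of $v$ meets $J$ exactly when further identifying $v$ with a point of $J$ leaves the number of orbits unchanged. Binary search finds the extreme elements. ∎

We store a piece $P$ as one of its vertices together with $N(P)$. We store a connected edge set $A$ as one of its edges together with the at most $s\lambda(A)$ edges outside $A$ that meet $V(A)$. Lemma 2 then tests membership in $P$, $V(A)$ and $A$, and tests whether $P$ or $V(A)$ meets an interval.

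### 4.2 The Basic Operations

A nonempty edge set is *well-linked* if it cannot be partitioned into two sets that both have a strictly smaller value of $\lambda$.

**Definition 2.** A *library* is a list of connected well-linked edge sets, called *blocks*. A *tile* is a single edge or a copy of a block, the latter stored as a pointer and a shift. Each block is stored with a partition into at most $3\cdot2^{3\kappa}$ tiles, its *children*, which may refer only to earlier blocks.

A *chart* of an edge set is a partition of it into tiles. Its *skeleton* is the graph formed by a clique on $\partial B$ for each tile $B$. A piece $P$ is *charted* if we have a chart of $E(P)$.

By Lemma 1, tiles are connected and well-linked. The children of a copy are the shifted children of its block. A single edge has height $0$, and any other tile has height one more than its highest child. Let $h$ be the greatest height in the library. We call a procedure *efficient* if it takes time $2^{O(w)}$ times a polynomial in $s$, $h$ and the length of its input.

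To *open* a chart at an explicit vertex set $T$, repeatedly replace each tile that meets $T$ by its children, until only single edges meet $T$. This is efficient, because each of at most $h$ passes replaces at most $s|T|$ tiles.

Suppose that $W$ is the union of a list of charted pieces. Open all their charts at the neighborhoods of all the pieces. By (C), each tile is then contained in or disjoint from each $E(P)$. Discarding the tiles contained in $E(P)$ for an earlier piece $P$ gives a chart of $E(W)$, efficiently. We also obtain $N(W)$ by membership tests.

**Lemma 3.**

(a) Every well-linked set $A$ has $\lambda(A)\le\kappa$.

(b) Let $C$ be a nonempty union of tiles of a chart. In time $2^{O(\lambda(C))}$ times a polynomial, we can either establish that $C$ is well-linked, or split it into two unions of tiles with smaller $\lambda$. Within a bound of the same form, we can partition $C$ into at most $2^{\lambda(C)}$ well-linked unions of tiles.

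(c) If $C$ is a union of at least two tiles and $\lambda(C)\le2\kappa$, we can efficiently split it into two nonempty unions of tiles with $\lambda\le2\kappa$.

(d) Every skeleton has treewidth less than $4\kappa$.

*Proof.* (a) Let $S$ be a balanced separator for $X=\partial A$. Every edge lies within $S$ and one of the two groups of (T1). Split $A$ accordingly. The boundary of either part consists of vertices of $S$ and vertices of $X$ in its own group. It thus has at most $w+1+2|X|/3$ vertices, which is less than $|X|$ if $|X|>\kappa$.

(b) Suppose that $(C_1,C_2)$ shows that $C$ is not well-linked, and that it splits a tile $B$. Since $B$ is well-linked, we may assume $\lambda(B\cap C_1)\ge\lambda(B)$. Submodularity and symmetry give
$$\lambda(C_1\cup B)\le\lambda(C_1)+\lambda(B)-\lambda(B\cap C_1),\qquad \lambda(C_2\setminus B)\le\lambda(C_2)+\lambda(B)-\lambda(B\cap C_1).$$
So we can move all of $B$ into $C_1$. Repeating this gives a witness that splits no tile.

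To find one, try every partition $\partial C=X_0\cup X_1\cup X_2$. In the skeleton of the tiles of $C$, use maximum flow to find a smallest set $S$ that contains $X_0$, avoids $X_1\cup X_2$, and separates $X_1$ from $X_2$. Succeed if $|S|+|X_i|<\lambda(C)$ for $i=1,2$.

A witness that splits no tile leads to success, with $S=V(C_1)\cap V(C_2)$ and $X_i=(\partial C\cap V(C_i))\setminus S$. Conversely, given such an $S$, let $C_1$ consist of the tiles whose boundary is reachable from $X_1$ in the skeleton minus $S$, and let $C_2$ be the rest. Then $\partial C_i\subseteq S\cup X_i$, so this is a witness. Repeated splitting has depth at most $\lambda(C)$, which proves the last claim.

(c) If $\lambda(C)\le\kappa$, split off any one tile and use (a). Otherwise $C$ is not well-linked by (a), and (b) applies.

(d) Extend the chart by single edges to a chart of $E$. Starting from $E$, apply (c) recursively to obtain a binary tree whose leaves are the tiles. Give a leaf $B$ the bag $\partial B$, and give a node split into $C_1,C_2$ the bag $\partial C_1\cup\partial C_2$. A skeleton vertex occurs in exactly the bags of the least subtree joining the leaves that contain it. This is therefore a tree decomposition, and its bags have size at most $4\kappa$. ∎

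The next lemma shortens a chart while adding little height.

**Lemma 4 (Packing).** Given a chart of a connected set $A$ with $\lambda(A)\le K$, we can efficiently extend the library so that $A$ has a chart with at most $2^{\lambda(A)}$ tiles. The height $h$ grows by $O(s)$.

*Proof.* Partition $A$ into well-linked unions of tiles by Lemma 3(b). Every well-linked $C\subseteq A$ is connected. Otherwise it would split into vertex-disjoint nonempty parts with $\lambda(C)=\lambda(C_1)+\lambda(C_2)$, and both terms would be positive because $A$ is connected.

It remains to turn a well-linked union $C$ of $q\ge2$ tiles into a block. Start with $C'=C$ and split $C'$ into $C_1,C_2$ by Lemma 3(c). If one part has more than $q/2$ tiles, take it as the new $C'$ and repeat. At the end, each of $C\setminus C'$, $C_1$ and $C_2$ has at most $q/2$ tiles and has $\lambda\le3\kappa$.

Partition these three sets by Lemma 3(b), and treat the parts with more than one tile recursively. The resulting tiles, at most $3\cdot2^{3\kappa}$ of them, are the children of $C$. This creates fewer than $q$ blocks, and the recursion has depth at most $\log_2q=O(s)$. ∎

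Fix a band CSP and a nonnegative integer cost, of $O(s)$ bits, for each domain value. The *table* of a tile $B$ has one entry for each assignment of $\partial B$. The entry is the least total cost, on $V(B)\setminus\partial B$, of an extension that satisfies all edges of $B$, or $\infty$ if there is none.

**Lemma 5.** Copies of a block have the same table, which can be computed from the tables of its children in time $d^{O(w)}s^{O(1)}$. Given a chart of $A$ and the tables of its tiles, the least cost of a solution on $A$ can be computed in time $d^{O(w)}$ times a polynomial. This remains true if we restrict the values of some vertices that lie only in single-edge tiles.

*Proof.* The first claim follows from Lemma 1(a). A vertex of $V(B)\setminus\partial B$ belongs to no other tile of a chart. The total cost is thus the sum of the tables and of the costs of the skeleton vertices, and we apply Lemma 3(d) and (T2). For a block, we do this on the chart of its children for each of the at most $d^\kappa$ boundary assignments, omitting the cost of the boundary itself. Restrictions are built into the tables of the single edges concerned. ∎

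We store one optimal assignment of the skeleton with each table entry, so that a solution can be followed down into the children.

Taking unions of known regions makes their boundaries grow. The next two lemmas bring the boundary back to a fixed size without losing any $K$-piece around a given vertex.

**Lemma 6.** Let $W$ be the union of a list of charted pieces, let $T\supseteq N(W)$ be explicit, and let $v\in W\setminus T$. We can efficiently find at most $4^K$ $K$-pieces that contain $v$ and avoid $T$, such that every $K$-piece with these two properties is contained in one of them.

*Proof.* All such pieces lie in $W$. We branch on pairs $(X,Z)$ of explicit vertex sets, starting from $(\{v\},\emptyset)$. A set $P$ is *feasible* if $X\subseteq P\subseteq W\setminus(T\cup Z)$, and its *price* is $|N(P)\cup Z|$. The price is submodular. Hence there is a unique largest feasible set $P^*$ of minimum price, and $P\cup P^*$ has price at most that of $P$ for every feasible $P$.

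There are three cases.

- If the minimum price exceeds $K$, abandon the branch.
- Otherwise, if $N(P^*)\subseteq Z$, output the component of $v$ in $G-Z$. It is a $K$-piece inside $P^*$.
- Otherwise, choose $u\in N(P^*)\setminus Z$. Branch to $(X,Z\cup\{u\})$ and, if $u\notin T$, to $(X\cup\{u\},Z)$.

The minimum price does not fall in the first branch. It rises in the second, since $P^*$ is the largest minimizer. So $|Z|$ plus the minimum price increases at every step. This sum is at most $2K$ on branches that are not abandoned, and there are therefore at most $4^K$ outputs.

Let $Q$ be a $K$-piece containing $v$ and avoiding $T$. Initially $Q$ has a feasible superset $P$ of price at most $K$, namely itself. At a branching, $u$ lies either in $P\cup P^*$ or in its neighborhood. So $P\cup P^*$ is such a superset in one of the two branches. We thus reach an output at which $Q$ avoids $Z$, and that output contains $Q$.

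It remains to compute $N(P^*)\cup Z$. Open the chart of $E(W)$ at $X\cup Z\cup T$. Label the vertices *in*, *out* or *cut*, at costs $0$, $1$ and $|V|+1$. Forbid edges containing both *in* and *out*. Require $X$ to be *in*, $Z$ to be *cut*, and $T$ not to be *in*. The optimal labeling has *in*-set $P^*$ and *cut*-set $N(P^*)\cup Z$.

Lemma 5 finds its cost, using tables computed once when each block is created. If there are at most $K$ cut vertices, we list them by descending only into tiles whose selected entry exceeds $|V|$. There are at most $K$ such tiles at each depth. ∎

We also need to avoid sets that are exponentially large.

**Lemma 7 (Trimming).** Let $W$ be the union of a list of charted pieces, $v$ a vertex, and $F$ the union of a list of intervals. An efficient procedure $\mathrm{Trim}(W,v,F)$ returns at most $4^K$ $K$-pieces that contain $v$ and lie in $W\setminus F$, such that every $K$-piece with these two properties is contained in one of them. Each returned piece $P$ has a chart with at most $2^{|N(P)|}$ tiles. The height $h$ grows by $O(4^Ks)$.

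*Proof.* If $v\notin W\setminus F$, return the empty family. Otherwise set $T=N(W)$, and call a tile of the chart of $E(W)$ *active* if it meets $F$. Perform $h+1$ passes of the following steps.

1. For each active tile, add to $T$ one of its vertices in $F$, found by Lemma 2. If the tile is a single edge, add all its vertices in $F$.
2. Compute the family $\mathcal P$ of Lemma 6 for $W$, $T$ and $v$.
3. Select the active tiles that meet $N(P)$ for some $P\in\mathcal P$. The new active tiles are those of their children that meet $F$.

Active tiles are edge-disjoint, so step 3 selects at most $4^KKs$ of them. The whole loop is therefore efficient.

We claim that the following invariant holds: if $u\in F$ lies in a $K$-piece that contains $v$ and avoids $T$, then $u$ lies in an active tile. It holds initially. After a pass, consider such a vertex $u$. It lay in a previously active tile $B$, which is not a single edge because $u\notin T$. By Lemma 6, $u$ lies in some $P\in\mathcal P$. The tile $B$ also contains a vertex of $T$, which is outside $P$. By (C), $B$ meets $N(P)$. So $B$ was selected, and a child of $B$ containing $u$ is now active.

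After $h+1$ passes no tile is active, so the members of the last family $\mathcal P$ avoid $F$. Since $T\subseteq N(W)\cup F$, every required piece is contained in one of them. For each $P\in\mathcal P$, open the chart of $E(W)$ at $N(P)$, keep the tiles inside $E(P)$, and apply Lemma 4. ∎

### 4.3 The GROW and COPY Rules

#### 4.3.1 Example

The band $([0,N-1];0,1)$ describes a path. Its cells are $\{0\}$, $[1,N-1]$ and $\{N\}$, so all anchors are near the two ends. Suppose that long enough stretches at both ends have been charted. Any short stretch in the middle is a copy of one near the left end, and can be charted by shifting. Attaching a few such copies to the known stretches doubles the lengths that we can handle.

For this path the process amounts to repeated squaring. In general, $k$-pieces play the role of stretches, and their vertices may be scattered over the whole time line.

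#### 4.3.2 Formal definition

The procedure works in levels $i=1,2,\dots$ Both rules return families of charted pieces, and $\mathrm{COPY}(0,v)$ is the empty family. A single vertex is charted by the list of its edges.

**GROW$(i,v)$.** Start with $\mathcal P=\emptyset$, repeat the following steps $\kappa$ times, and return $\mathcal P$.

1. Let $Y=N\big[\{v\}\cup\bigcup_{P\in\mathcal P}N(P)\big]$.
2. Let $W$ be the union of $Y$, the members of $\mathcal P$, and the members of $\mathrm{COPY}(i-1,u)$ for all $u\in Y$.
3. Replace $\mathcal P$ by $\mathrm{Trim}(W,v,\emptyset)$.

At level $i$ we compute and store two sets, each as a list of charted pieces:

- $U_i$ consists of all anchors $a$ and the members of $\mathrm{GROW}(i,a)$ for these anchors;
- $W_i$ consists of $U_i$ and the members of $\mathrm{GROW}(i,u)$ for all $u\in N(U_i)$.

**COPY$(i,v)$.** Let $j\ge0$ be least such that $v-j\in U_i$. Let $F$ be the set of vertices $u$ for which $j$ is not legal for $N[u]$. Return the pieces $P+j$ for $P\in\mathrm{Trim}(W_i,v-j,F)$, with their charts shifted by $j$.

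The shift $j$ exists because $U_i$ contains the least element of the cell of $v$, and Lemma 2 finds it. The set $F$ is the closed neighborhood of a set with at most one interval in each cell. It is thus a union of polynomially many intervals, which can be read off the bands.

COPY uses only the stored sets $U_i$ and $W_i$, so the rules do not recurse through the levels.

### 4.4 Soundness

**Lemma 8.** Each of $\mathrm{GROW}(i,v)$ and $\mathrm{COPY}(i,v)$ returns at most $4^K$ $K$-pieces containing $v$. Each such piece $P$ comes with a chart of $E(P)$ having at most $2^{|N(P)|}$ tiles.

*Proof.* For GROW this is Lemma 7. In COPY, each piece $P$ returned by Trim avoids $F$, so $j$ is legal for $N[P]$. By Lemma 1, $P+j$ is a $K$-piece, and the shifted tiles are tiles that partition $E(P+j)$. ∎

### 4.5 Completeness

Call a $k$-piece *$i$-small* if it has fewer than $2^i$ vertices.

**Theorem 1 (Completeness).** For $i\ge1$, every $i$-small piece containing $v$ is contained in a member of $\mathrm{GROW}(i,v)$, and in a member of $\mathrm{COPY}(i,v)$.

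*Proof.* We use induction on $i$. The claim about COPY holds for $i=0$, since there are no $0$-small pieces. Let $Q$ be an $i$-small piece containing $v$.

*The GROW rule.* Take balanced separators $S_1$ for $Q$ and $S_2$ for $N(Q)$. Put $S^+=\{v\}\cup S_1\cup S_2$ and $S=S^+\cap Q$. Then $|S^+|\le\kappa$.

Let $C$ be a component of $G[Q\setminus S]$. It avoids $S_1$, so $|C|\le|Q|/2$. Its neighbors outside $S^+$ lie in $N(Q)$ and in the component of $G-S_2$ that contains $C$. Hence $|N(C)|\le\kappa+k/2=k$, and $C$ is $(i-1)$-small.

We order $S$ as $u_1=v,u_2,\dots$ in the following way. Let $Q_r$ consist of $u_1,\dots,u_r$ and all components of $G[Q\setminus S]$ adjacent to them. Then $N(Q_r)\subseteq S\cup N(Q)$. Since $Q$ is connected, we can choose $u_{r+1}\in S\cap N(Q_r)$ as long as $Q_r\ne Q$. Each $Q_r$ is then connected and has at most $\kappa+k=K$ neighbors. Put $Q_r=Q$ for $r\ge|S|$.

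We show that after round $r$ some member of $\mathcal P$ contains $Q_r$. By Lemma 7, it suffices to show that $Q_r\subseteq W$ in that round. Note that every component $C$ that meets $Y$ lies in $W$, by the induction hypothesis for COPY.

For $r=1$, we have $v\in Y$, and every component adjacent to $v$ meets $Y$. For $r>1$, let $P$ be a member of the previous family containing $Q_{r-1}$. If $r>|S|$ we are done. Otherwise $u_r\in N[P]\subseteq W$. Let $C$ be a component adjacent to $u_r$ that does not meet $Y$. Then $u_r\notin N(P)$, so $u_r\in P$. The connected set $C\cup\{u_r\}$ avoids $N(P)$, and hence $C\subseteq P\subseteq W$.

Taking $r=\kappa$ proves the claim for GROW.

*The COPY rule.* Let $j$ be the shift chosen by $\mathrm{COPY}(i,v)$, and let $-j^*$ be the least shift legal for $N[Q]$. By Lemma 1, $Q-j^*$ is an $i$-small piece containing an anchor. By the claim for GROW, it lies in $U_i$. In particular $v-j^*\in U_i$, so $0\le j\le j^*$. Thus $-j$ is legal for $N[Q]$, although $j$ was chosen without knowing $Q$.

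The $i$-small piece $Q-j$ meets $U_i$ in $v-j$. Either it lies in $U_i$, or it contains a vertex $u\in N(U_i)$ and lies in a member of $\mathrm{GROW}(i,u)$. In both cases it lies in $W_i$. It avoids $F$, because $j$ is legal for $N[Q-j]$. By Lemma 7, it is contained in some $P\in\mathrm{Trim}(W_i,v-j,F)$, and so $Q\subseteq P+j$. ∎

### 4.6 Complexity

**Theorem 2 (Decomposition).** Given a band system of size $s$ whose graph has treewidth at most $w$, we can compute in time $2^{O(w)}s^{O(1)}$ a library and, for each anchor, a tile equal to the edge set of its component. Every component of the graph is a copy of one of these components. The bound $w$ need not be given.

*Proof.* Run the levels up to some $\ell=O(s)$ with $2^\ell>|V|$. Every component is an $\ell$-small piece with no neighbors. By Theorem 1 and Lemma 8, the component of an anchor $a$ is a member of $\mathrm{GROW}(\ell,a)$, and its chart has one tile. The claim about copies is Lemma 1(c).

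There are $s^{O(1)}$ anchors. By Lemma 8, all the sets $N(U_i)$ and $Y$ have size $2^{O(w)}s^{O(1)}$. So the total number of calls to Trim is $2^{O(w)}s^{O(1)}$, and so is the number of pieces, tiles and intervals in the input of each call. Neither bound depends on $h$. Each call increases $h$ by an additive $O(4^Ks)$, so $h\le2^{O(w)}s^{O(1)}$ throughout. Since each call is efficient, the total time is as claimed.

If $w$ is unknown, try $w'=1,2,\dots$, each with the corresponding time limit. Discard a run if a step fails, or if it does not yield a charted piece without neighbors around every anchor. Lemma 3(b) does not depend on the treewidth, so the tiles and charts of a completed run are valid even if $w'$ is too small. The search stops by $w'=w$. ∎

**Theorem 3.** A band CSP with $d$ values, whose band system has size $s$ and treewidth at most $w\ge1$, can be decided in time $d^{O(w)}s^{O(1)}$. If it is solvable, it has a fixed solution whose value at any given vertex can be computed within the same bound.

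*Proof.* Apply Theorem 2, and compute the tables of all blocks by Lemma 5 with zero costs. Copies of a component carry the same constraints. So a solution exists exactly when the table of each anchored component has a finite entry.

Given a vertex $u$, apply Lemma 2 to each cell to find the least shift $j$ legal for the component $C$ of $u$. Take the tile computed for the least anchor in $C+j$. Follow the stored assignments down through tiles containing $u+j$ until its value is fixed, and give that value to $u$. The shift and the stored assignments depend only on $C$, so all answers belong to one solution. ∎

**Corollary 1.** Consider a structure on $V$ in which each relation is a union of bands, from a band system of size $s$ and treewidth at most $w$. An MSO sentence $\Psi$ can be checked on it in time $f(w,|\Psi|)\,s^{O(1)}$, for a computable function $f$.

*Proof.* Replace the table of a tile $B$ by its MSO type, at the quantifier rank of $\Psi$, with the vertices of $\partial B$ named in increasing order. Types compose effectively under gluing along named vertices and under forgetting names [3, 15]. So the type of a block is computed along a tree decomposition of the skeleton of its children.

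Among the copies of a component, exactly one has least legal shift $0$, and it contains an anchor. The number of copies is the number of its legal shifts, which Lemma 2 gives. We obtain the type of the disjoint union of these copies by repeated doubling, and combine the results. ∎

## 5 Consistency Checking

### 5.1 Deciding Consistency and Reconstructing Signals

**Theorem 4.** The consistency of a bounded discrete-time STL requirement set $\Phi$ of width $w$ can be decided deterministically in time $2^{O(w)}|\Phi|^{O(1)}$, with time bounds in binary and without knowing $w$. If $\Phi$ is consistent, it has a fixed satisfying signal whose value at any given instant up to the end of the last range can be computed within the same bound.

*Proof.* We present the unrolling as a band CSP with $d=2$. Let all ranges lie in $[0,H]$. Arrange the variables on numbered *tracks*, and identify position $u$ on track $g$ with the integer $g(H+1)+u$. A family of identical constraints indexed by an interval is a band if each argument stays on one track, at a fixed offset from the index.

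Give one track to each node and one to each predicate. Then (U1) and (U2) form $O(|\Phi|)$ bands.

The set of predicates present at an instant changes only $O(|\Phi|)$ times, so (U4) forms polynomially many bands. Each has arity at most $w+1$, since the variables of a constraint form a clique. Its table is found by $2^{O(w)}$ linear feasibility tests, splitting each negated equality into two cases.

For (U3), put $L=b-a+1$ and $R=|R_\psi|$. If $L\le R$, place $y_{t,u}$ at position $t$ on a track determined by $u-t$. Otherwise place it at position $u$ on a track determined by $t$. This gives $O(\min(L,R))$ bands.

Let $q=\lfloor\min(L,R)/2\rfloor$. The windows $[t+a,t+b]$ of the first $q$ instants of $R_\psi$ have at least $q$ instants $u$ in common. Contracting each of the $q$ chains $y_{t,\cdot}$ gives a $K_{q,q}$ minor with the variables $z_{\beta,u}$. Hence $q\le w$, and $\min(L,R)\le2w+1$.

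The band system therefore has size polynomial in $|\Phi|$ and $w$, and Theorem 3 applies. To obtain the signal at time $t$, compute the values $x_{p,t}$ and solve the linear system of each group of (U4). ∎

### 5.2 Bounds from the Syntax

Theorem 3 applies to any encoding that has band form. We give three cases in which the cost can be bounded directly. The last two also yield to repeated squaring, and show that the method covers the periodic situations as well.

**Corollary 2.** Let the bodies of $\Phi$ have $n$ nodes in total. Consistency can be decided in time $2^{O(M)}|\Phi|^{O(1)}$ in each of the following cases.

(a) All intervals inside the bodies are singletons, and $M=n(\tau+1)$. Here $\tau$ is the treewidth of the graph on instants that joins $t$ to $t+a$ whenever a node with interval $[a,a]$, $a>0$, has $t$ in its range.

(b) $M=n+\sum\big(a+\log_2(b-a+2)\big)$, summed over the temporal nodes of the bodies.

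(c) All bounds inside the bodies are multiples of a given $\Delta\ge1$, all ranges lie in $[0,H\Delta]$, and $M=n(H+1)$.

*Proof.* (a) Each instant carries $O(n)$ variables, and each constraint involves one instant or two adjacent ones. Replace each instant in a tree decomposition by its variables.

(b) Replace (U3) by counters $c_u\in[0,L]$, written in binary, for $u\in R_\psi+[a,b]$. Set $c_u=0$ if $\beta$ holds at $u$. Otherwise set $c_u=\min(L,c_{u+1}+1)$ if $\alpha$ holds at $u$, and $c_u=L$ if it does not. Beyond the last instant, read the counter as $L$. Then $z_{\psi,t}$ is true exactly when $c_{t+a}<L$.

This uses $O(1)$ bands per node. Let the $t$-th bag contain all variables of instants $t$ and $t+1$, together with $z_{\psi,t-a},\dots,z_{\psi,t}$ for each temporal node. These bags form a path decomposition of width $O(M)$.

(c) We combine the splitting of windows from [9] with the stacking of time from [20]. For a node with $a<b$, cut $R_\psi+[a,b]$ into segments at the multiples of $b-a$. Replace (U3) by four variables for each instant $u$:

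- $f_u$: the until, started at $u$, is fulfilled within the segment of $u$;
- $g_u$: $\alpha$ holds from $u$ to the end of the segment;
- $f'_u$: the until, started at the beginning of the segment, is fulfilled by time $u$;
- $g'_u$: $\alpha$ holds from the beginning of the segment to $u$.

They obey one-step recurrences inside each segment, and $z_{\psi,t}=f_{t+a}\vee(g_{t+a}\wedge f'_{t+b})$. There are at most $H+1$ segments, and hence $O(H+1)$ bands per node. Group the variables by their instant modulo $\Delta$. Each group has $O(M)$ variables, and each constraint lies in one group or in two cyclically consecutive groups. The treewidth is therefore $O(M)$. ∎

Case (a) covers the example of Sec. 1 with $\tau=1$, also when its equivalences are replaced by other Boolean conditions on the same two instants. We have $\tau\le1$ as well whenever the delay changes between mission phases but only one delay is in force at each instant, since every instant then has at most one later neighbor.

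## 6 The Limit of Polynomial-Time Checking

We now ask whether some property of the timing other than treewidth could give a polynomial bound.

A *timing pattern* $\pi$ is a list of entries $(I;(x_1,a_1),\dots,(x_r,a_r))$. Here $I\subseteq\mathbb N$ is a nonempty finite interval, and the $r\ge1$ distinct pairs each consist of a signal variable and a delay. The number $r$ is the *arity* of the entry. An *instance* of $\pi$ has one requirement $\mathsf G_I\,\theta$ for each entry, where $\theta$ is any Boolean combination of formulas $\mathsf F_{[a_i,a_i]}(x_i=c)$ and $\mathsf F_{[a_i,a_i]}(x_i>c)$.

For each $t\in I$, the entry has the *tuple* of samples $((x_1,t+a_1),\dots,(x_r,t+a_r))$. The graph $G_\pi$ has these samples as vertices, and joins two of them when they occur in a common tuple.

**Theorem 5.** Let $\mathcal C$ be a recursively enumerable class of timing patterns of bounded arity. Consider the problem of deciding consistency, given $\pi\in\mathcal C$ and an instance of $\pi$.

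(a) If the graphs $G_\pi$ have bounded treewidth, the problem is solvable in polynomial time, with time bounds in binary.

(b) If they do not, and the problem is solvable in polynomial time even with time bounds in unary, then $\mathrm{FPT}=\mathrm W[1]$.

*Proof.* (a) The constants of an instance $\Phi$ cut the real line into $O(|\Phi|)$ points and open intervals. Take these as the domain, give each signal variable a track, and apply Theorem 3.

(b) Following Grohe [8], we reduce from the W[1]-complete problem of deciding whether a graph $\Gamma$ has a clique of size $q$. By the excluded grid theorem [23], enumerating $\mathcal C$ eventually gives a pattern $\pi$ such that $G_\pi$ has a $q\times q$ grid minor. The time for this is a computable function of $q$.

Let $\mathfrak A$ be the structure on the samples with one relation for each entry, consisting of its tuples. An endomorphism of $\mathfrak A$ shifts all samples of a tuple by the same amount of time. It is therefore a translation, and in particular injective, on each component.

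Choose an endomorphism $\rho$ with smallest image, and let $\mathfrak A'$ be the substructure induced on that image. The graph of $\mathfrak A'$ still has the grid minor. By minimality, every endomorphism of $\mathfrak A'$ is an automorphism.

Fix branch sets of the minor in $\mathfrak A'$, indexed by $(i,j)$. Consider labelings of $\mathfrak A'$ by pairs of vertices of $\Gamma$ that meet the following conditions on every tuple.

- An element of branch set $(i,j)$ carries two equal vertices if $i=j$, and two adjacent vertices otherwise.
- Elements whose branch sets lie in the same row agree in the first coordinate. Elements whose branch sets lie in the same column agree in the second.

Since rows and columns are connected, such a labeling exists exactly when $\Gamma$ has a $q$-clique.

Assign an integer code to each combination of a *name*, which is an element of $\mathfrak A'$, and a label. For each entry, let $\theta$ be the disjunction of the formulas $\bigwedge_i\mathsf F_{[a_i,a_i]}(x_i=c_i)$ over all sequences of codes whose names form a tuple of that entry in $\mathfrak A'$, and whose labels meet the conditions on that tuple. Since the arity is bounded, this instance is built in time $f(q)|\Gamma|^{O(1)}$ for a computable $f$, even with unary time bounds.

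A valid labeling gives a satisfying signal: sample $u$ takes the code of $\rho(u)$ and its label. Conversely, the names in a satisfying signal define a homomorphism from $\mathfrak A$ to $\mathfrak A'$. Its restriction $g$ to $\mathfrak A'$ is an automorphism, and giving $g(u)$ the label carried by $u$ is a valid labeling. A polynomial algorithm for consistency would thus make the clique problem fixed-parameter tractable. ∎

Consequently, unless $\mathrm{FPT}=\mathrm W[1]$, every such class that can be checked in time polynomial in the values of the time bounds can also be checked in time polynomial in their number of digits.

## 7 Conclusion

We have shown that bounded discrete-time STL requirements can be checked in time single-exponential in the treewidth of their unrolling and polynomial in their binary size. Long intervals and long delays therefore cause no superpolynomial cost as long as the treewidth stays bounded, even when no satisfying signal is repetitive. For the timing patterns of Sec. 6, this condition cannot be weakened unless $\mathrm{FPT}=\mathrm W[1]$.

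The results are theoretical. We have not implemented the method, and the constants in its exponent are large. Nested operators with wide intervals can also make the width itself large. Natural next steps are to combine the COPY rule with a practical tableau, and to choose automatically the encoding of least width.
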